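# Maximising a Priori Voting Power: How Much Can Delegations Add?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a direct vote among $n$ voters, the sum of the Penrose–Banzhaf measures is largest under majority, where it is about $\sqrt{2n/\pi}$. We ask by what factor liquid democracy can raise this maximum in a large electorate, when both the delegation network and the voting rule may be chosen. Power is measured as by Colley, Delemazure and Gilbert. For undirected networks of average degree $\bar d$ and maximum degree $o(\sqrt n)$, with all delegation partitions equally likely, the factor is asymptotically at most $\sqrt{1+\bar d/3}$. Disjoint cliques attain it, under a rule that counts the votes of each clique concavely. For arbitrary digraphs in which voters delegate with probability at most a fixed $p\in(0,1)$, the asymptotically best factor is $(1+p)/\sqrt{(1-p)(1+3p)}$, and reaching it requires almost all voters to be arranged in mutual pairs. In this setting we also find the best factor when short cycles are forbidden. For acyclic networks it is $1/\sqrt{1-p^2}$.

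## 1 Introduction

The Penrose–Banzhaf measure of a voter is the probability that she can change the outcome of a vote in which the others behave at random [Penrose, 1946; Banzhaf, 1965]. Its sum over all voters, the *sensitivity*, describes how responsive a procedure is to its electorate [Felsenthal and Machover, 1998]. For direct votes, majority maximises the sensitivity, with value $(1+o(1))\sqrt{2n/\pi}$ [Dubey and Shapley, 1979].

Colley, Delemazure and Gilbert [2023] extended the measure to liquid democracy (LD), where a voter may pass her vote to a neighbour in a social network. They studied its computation, and their experiments show that delegations both move power between voters and change its total. Two effects compete. A voter who may receive delegations controls more votes, which makes her critical more often. But delegations also make votes move in blocks, which makes close elections rarer.

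We therefore ask: *how much voting power can delegations create, and which network and voting rule create the most?*

**Our contribution.** We give asymptotically sharp answers in two settings. Call the ratio of the sensitivity to $\sqrt{2n/\pi}$ the *gain*. Our upper bounds hold for all voting rules, weighted or not.

- **Undirected networks (Theorem 1).** Suppose that all delegation partitions are equally likely and the maximum degree is $o(\sqrt n)$. Then the gain is asymptotically at most $\sqrt{1+\bar d/3}$, and every disjoint union of cliques attains this value. For bounded degrees, no other network does so, up to $o(n)$ voters. The optimal rule is explicit, and it beats majority already on triangles. Cliques are also asymptotically optimal among $d$-regular undirected networks for every fixed delegation probability $p\in(0,1)$.
- **Directed networks (Theorem 2).** Suppose that each voter delegates with probability at most a fixed $p\in(0,1)$. For each $g\ge2$ we find the asymptotically largest gain among digraphs with no cycle shorter than $g$, with no condition on degrees. It is attained by disjoint $g$-cycles and strictly decreases with $g$. The best design overall pairs up the voters and uses majority.

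The main step for undirected networks is an inequality for random rooted forests that is tight on cliques (Lemma 3).

### Related Work

**Total voting power.** The optimality of majority has a short proof that correlates the outcome with the sum of the votes [O'Donnell, 2014, Chapter 2]. Lemma 1 adapts that proof. The new difficulty is that an LD rule does not see who voted directly. Square-root laws under other kinds of dependence were studied by Gelman et al. [2002], Kirsch [2007] and Kaniovski [2008].

**Power in liquid democracy.** The closest work is that of Colley et al. [2023], whose model we use. Zhang and Grossi [2021] define a Banzhaf measure for a given delegation graph. Grossi et al. [2026] measure power by expected voting weight, which does not depend on the voting rule. Brill et al. [2026] show that delegation cycles arise in equilibrium when participation is uncertain. To our knowledge, the maximal sensitivity has not been studied for any model of LD.

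**Random forests.** We use the matrix-forest theorem [Chebotarev and Shamis, 1997] and the resulting determinantal law of the roots of a random forest [Avena and Gaudillière, 2018]. Inequality (5) below appears for $x=1$ in Merris [1998]. Our Gaussian comparison borrows the product device of McLeish [1974].

## 2 Model

Let $G=(V,E)$ be a loopless digraph on $n$ voters, and let $d_i$ be the out-degree of voter $i$. A *delegation partition* $D$ assigns to each voter either a direct vote in $\{-1,1\}$ or an out-neighbour to whom she delegates. It induces final votes $T=T_D\in\{-1,0,1\}^V$. Here $T_i$ is the direct vote at the end of $i$'s chain of delegations, and $T_i=0$ if the chain runs into a cycle.

Voters act independently. Voter $i$ delegates with probability $p_i<1$, to a uniformly chosen out-neighbour, and otherwise casts a uniformly random vote. We have $p_i=0$ if $d_i=0$. The *global uniformity assumption* is the case $p_i=d_i/(d_i+2)$, in which all delegation partitions are equally likely.

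A *voting rule* is a monotone map $W:\{-1,0,1\}^V\to\{-1,1\}$ with $W(\mathbf 1)=1$ and $W(-\mathbf 1)=-1$. *Majority* accepts exactly when $S=\sum_iT_i$ is positive.

**Definition 1.** Let $D_i^{\pm}$ be obtained from $D$ by making $i$ vote $\pm1$ directly. The *LD Penrose–Banzhaf measure* of Colley et al. [2023] is
$$\mathcal M_i(W,G)=\tfrac12\,\mathbb E\big[W(T_{D_i^+})-W(T_{D_i^-})\big].$$
The *sensitivity* is $\Sigma(W,G)=\sum_i\mathcal M_i(W,G)$, the expected number of critical voters.

### 2.1 The score of a network

Let $c_i=1/(1-p_i)$. Put $\xi_i=c_iD(i)$ if $i$ votes directly, and $\xi_i=0$ otherwise. These variables are independent and symmetric, with $\mathbb E|\xi_i|=1$ and $\mathbb E\xi_i^2=c_i$.

**Definition 2.** Let $X=\sum_i\xi_i$. The *score* is $Y=\mathbb E[X\mid T]$.

The score is the best estimate of a weighted tally of the direct votes that can be made from the final votes. It allows us to treat all rules at once.

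**Lemma 1.** *Every voting rule satisfies $\Sigma(W,G)=\mathbb E[W(T)X]=\mathbb E[W(T)Y]\le\mathbb E|Y|$. Equality holds if $W(T)$ is the sign of $Y$ whenever $Y\ne0$.*

*Proof.* Each of the events $D(i)=\pm1$ has probability $1/(2c_i)$, and given this event $D$ has the law of $D_i^\pm$. Hence $\mathbb E[W(T)\xi_i]=\mathcal M_i(W,G)$. Sum over $i$ and condition on $T$. ∎

**Example 1.** Take an undirected triangle under global uniformity, so that $c_i=2$. Its 64 delegation partitions fall into four types.

| Final votes | 3–0 | 2–1 | 1–0 | 0–0 |
|---|---|---|---|---|
| Number of partitions | 32 | 18 | 6 | 8 |
| Absolute score | $3$ | $2/3$ | $2$ | $0$ |

For instance, a unanimous triangle has $3/2$ direct voters on average, which gives score $3$. A 1–0 result scores three times as much as a 2–1 result, although the margins are equal.

## 3 Undirected networks

In this section every arc is accompanied by its reverse, and $\bar d$ is the average degree. We assume that
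$$p_i=\frac{d_i}{d_i+2x}$$
for some $x>0$, so that each direct vote is $x$ times as likely as each particular delegation. The case $x=1$ is global uniformity. On a regular network, every common delegation probability $p\in(0,1)$ has this form. We have $c_i=1+d_i/(2x)$, and we write
$$c_{\max}=\max_ic_i,\qquad \sigma^2=n\Big(1+\frac{\bar d}{x(x+2)}\Big).$$

**Definition 3.** A sequence of instances $(G,x)$ with $n\to\infty$ is *diffuse* if $c_{\max}=o(\sigma)$ and $\sum_ic_i=O(\sigma^2)$.

This holds if $x$ is fixed and the maximum degree is $o\big(\sqrt{n(1+\bar d)}\big)$. It also holds for regular networks of any degree when $p$ is fixed.

**Definition 4.** Let $G$ be a disjoint union of cliques, and let $n_B^\pm$ count the final votes $\pm1$ in the clique $B$. The *clique rule* accepts exactly when
$$\sum_B\,(|B|-1+2x)\Big(\frac{n_B^+}{x+n_B^+}-\frac{n_B^-}{x+n_B^-}\Big)>0 .$$

The left side increases in each vote, so this is a voting rule.

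**Theorem 1.** *Let $G$ be undirected, with $p_i=d_i/(d_i+2x)$. Then $\Sigma(W,G)\le\sigma$ for every voting rule $W$. Moreover, the following hold along any diffuse sequence.*

1. *For all voting rules, $\Sigma(W,G)\le(\sqrt{2/\pi}+o(1))\,\sigma$.*
2. *For disjoint unions of cliques with the clique rule, $\Sigma(W,G)=(\sqrt{2/\pi}+o(1))\,\sigma$.*
3. *If $x$ is fixed, the degrees are bounded and $\Sigma(W,G)=(\sqrt{2/\pi}+o(1))\,\sigma$, then all but $o(n)$ voters lie in components that are cliques.*

We first describe the score. Given $T$, let $H$ be the graph on the non-abstaining voters that keeps the edges of $G$ whose ends have the same final vote. Let $L$ be its Laplacian, and put
$$K=x(xI+L)^{-1},\qquad A=\operatorname{diag}(c_iT_i).$$
The matrix $K$ is symmetric and positive definite, with norm at most $1$. Its entries are nonnegative, as the Neumann series about the diagonal of $xI+L$ shows. The eigenvalues $\mu_k$ of $KA$ are those of $K^{1/2}AK^{1/2}$, so they are real and $|\mu_k|\le c_{\max}$. Let
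$$J=\sum_k\mu_k^2=\sum_{i,j}c_ic_jT_iT_jK_{ij}^2 .$$

**Lemma 2.** *For distinct vertices $i,j$ of $H$ and every complex $z$,*
$$\mathbb P(i\text{ and }j\text{ vote directly}\mid T)=K_{ii}K_{jj}-K_{ij}^2,\tag{1}$$
$$\mathbb E\Big[\prod_{i\in V}(1+z\xi_i)\,\Big|\,T\Big]=\prod_k(1+z\mu_k).\tag{2}$$
*Moreover, $Y=\sum_k\mu_k=\sum_ic_iT_iK_{ii}$, $\ \mathbb E[\xi_i^2\mid T]=c_i^2K_{ii}$ for $i$ in $H$, and $\mathbb EY^2=\mathbb EJ$.*

*Proof.* The probability of a delegation partition is proportional to $x$ raised to its number of direct voters. A partition inducing $T$ consists of a rooted spanning forest of $H$, whose roots are the direct voters, and a separate choice of delegations among the abstainers. So, given $T$, each forest has probability proportional to $x^{\#\text{roots}}$.

The matrix-forest theorem states that $\det(L+\operatorname{diag}(y_i))$ is the sum, over rooted spanning forests, of $\prod_{i\text{ root}}y_i$. Taking $y_i=x(1+z_i)$ gives
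$$\mathbb E\Big[\prod_{i\text{ root}}(1+z_i)\,\Big|\,T\Big]=\det\big(I+K\operatorname{diag}(z_i)\big).$$
Comparing coefficients shows that $i$ is a root with probability $K_{ii}$, and proves (1). Setting $z_i=zc_iT_i$ proves (2). Finally, (2) has expectation $1$ for every $z$, and its coefficient of $z^2$ is $(Y^2-J)/2$. ∎

The quantity $J$ depends on the whole network. The next lemma bounds it by an expression involving only single voters and edges. Writing $a_+=\max(a,0)$, let
$$Q=\sum_i\xi_i^2-\frac2{x+2}\sum_{\{i,j\}\in G}(\xi_i\xi_j)_+ .$$
Since $\mathbb E(\xi_i\xi_j)_+=1/2$ and $G$ has $n\bar d/2$ edges,
$$\mathbb EQ=n+\frac{n\bar d}{2x}-\frac{n\bar d}{2(x+2)}=\sigma^2.\tag{3}$$

**Lemma 3.** *We have $J\le\mathbb E[Q\mid T]-R$, where*
$$R=\frac1x\sum_{i\in H}c_i^2\sum_{\substack{\{j,l\}\in H\\ j,l\ne i}}(K_{ij}-K_{il})^2\ \ge 0.$$
*If $G$ is a disjoint union of cliques, then $J=\mathbb E[Q\mid T]$.*

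*Proof.* From $c_ic_jT_iT_j\le(c_i^2+c_j^2)/2$ we get $J\le\sum_ic_i^2(K^2)_{ii}$. Also $K^2=K-KLK/x$, and $(KLK)_{ii}=\sum_{\{j,l\}\in H}(K_{ij}-K_{il})^2$. Separating the edges that contain $i$ gives
$$J\le\sum_ic_i^2K_{ii}-\frac1x\sum_{\{i,j\}\in H}\Big(c_i^2(K_{ii}-K_{ij})^2+c_j^2(K_{jj}-K_{ij})^2\Big)-R.\tag{4}$$
The first sum is $\mathbb E[\sum_i\xi_i^2\mid T]$.

Next we claim that
$$(x+1)K_{ij}\le K_{ii}\qquad(j\ne i).\tag{5}$$
It suffices to consider the $j\neq i$ with largest $K_{ij}$, and we may assume $K_{ij}>0$. The $(i,j)$ entry of $K(xI+L)=xI$ reads
$$xK_{ij}=\sum_{l:\{j,l\}\in H}(K_{il}-K_{ij}).$$
Every term with $l\ne i$ is nonpositive. So the term $l=i$ is present and is at least $xK_{ij}$, which proves (5).

Fix an edge $\{i,j\}$ of $H$, and put $u=K_{ii}-K_{ij}$ and $v=K_{jj}-K_{ij}$. By (5), $0\le K_{ij}\le\min(u,v)/x$. Hence
$$K_{ii}K_{jj}-K_{ij}^2=uv+K_{ij}(u+v)\le\frac{x+2}x\,uv.$$
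Together with (1), this yields
$$\frac{c_i^2u^2+c_j^2v^2}{x}\ge\frac{2c_ic_juv}{x}\ge\frac2{x+2}\,\mathbb E[(\xi_i\xi_j)_+\mid T].$$
On edges of $G$ outside $H$ we have $(\xi_i\xi_j)_+=0$. Substituting in (4) proves the inequality.

If $G$ is a disjoint union of cliques, then so is $H$, and $c_iT_i$ is constant on each component of $H$. On a component with $m$ vertices, $K_{ii}=(x+1)/(x+m)$ and $K_{ij}=1/(x+m)$. Thus $R=0$ and $u=v=xK_{ij}$, and every step above is an equality. ∎

The sharp constant needs two more lemmas, both proved in the appendix. The second shows that an upper bound on $J$ suffices, so we never have to prove that the score of a general network is Gaussian.

**Lemma 4.** *Along a diffuse sequence, $\mathbb E[Q\mid T]/\sigma^2\to1$ in probability.*

**Lemma 5.** *Fix $\gamma>0$ and a diffuse sequence. If $(J/\sigma^2-\gamma)_+\to0$ in probability, then $\limsup\mathbb E|Y|/\sigma\le\sqrt{2\gamma/\pi}$. If $J/\sigma^2\to\gamma$ in probability, then $\mathbb E|Y|/\sigma\to\sqrt{2\gamma/\pi}$.*

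*Proof of Theorem 1.* Lemmas 1–3 and (3) give
$$\Sigma(W,G)^2\le\mathbb EY^2=\mathbb EJ\le\sigma^2.\tag{6}$$
Part 1 follows from Lemmas 1, 3, 4 and 5, with $\gamma=1$.

For a disjoint union of cliques, the formula for $K_{ii}$ shows that $Y$ is $(x+1)/(2x)$ times the sum in Definition 4. So the clique rule has sensitivity exactly $\mathbb E|Y|$. As $J=\mathbb E[Q\mid T]$, part 2 follows from Lemmas 4 and 5.

For part 3, let $\Delta$ bound the degrees. Suppose that, along a subsequence, at least $\varepsilon n$ voters lie in components that are not cliques. Call $i$ an *end* if $G$ has an induced path $i,j,l$, and fix one such path for each end. A component that is not a clique contains an end, and any of its vertices that is not an end is adjacent to the whole component. So there are at least $\varepsilon n/(\Delta+1)$ ends.

For an end $i$, consider the event that $i,j,l$ vote $1$ directly and all their other neighbours vote $-1$ directly. It has probability at least $(x/(\Delta+2x))^{3\Delta}$. On this event the path is a component of $H$, and inverting a $3\times3$ matrix gives
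$$K_{ij}-K_{il}=\frac{x}{(x+1)(x+3)}.$$
Let $N$ be the number of these events that occur. Then $R\ge\eta N$ for a constant $\eta=\eta(x)>0$. Since $R$ is a function of $T$, also $R\ge\eta\,\mathbb E[N\mid T]$.

We have $\mathbb EN=\Omega(n)$. Each event is independent of all but boundedly many others, so $\operatorname{Var}N=O(n)$. As $\sigma^2=O(n)$, the ratio $R/\sigma^2$ exceeds a positive constant with probability tending to $1$. By Lemmas 3 and 4, Lemma 5 applies with some $\gamma<1$. This contradicts the assumed value of $\Sigma(W,G)$. ∎

Substituting $x=d(1-p)/(2p)$ gives the result for regular networks.

**Corollary 1.** *Fix $p\in(0,1)$. On $d$-regular undirected networks in which every voter delegates with probability $p$, the gain is at most*
$$(1+o(1))\sqrt{1+\frac{4p^2}{(1-p)\big((1-p)d+4p\big)}}$$
*as $n\to\infty$, where $d\ge1$ may depend on $n$. Disjoint cliques attain this bound when $d+1$ divides $n$.*

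In particular, for fixed $p$, no rule on the complete network achieves a gain above $1+o(1)$.

**Example 2.** Take $n/3$ copies of the triangle of Example 1. The clique rule has limiting gain $\sqrt{5/3}$. For one triangle, the table gives $\mathbb ES^2=\mathbb E[SY]=39/8$. By Lemma 1 and the bivariate central limit theorem, majority has limiting gain $\sqrt{13/8}$, which is smaller. So majority need not be optimal even when the network treats all voters alike.

**Example 3.** Part 1 of Theorem 1 fails for digraphs. Under global uniformity, take a clique of size $m=\lfloor n^{1/4}\rfloor$, and give every other voter a single arc to the same member $a$ of the clique. The average out-degree tends to $1$.

With probability tending to $1$, the chain of $a$ closes a cycle within $m^{2/3}$ steps, before meeting a direct voter. Every outside delegator then abstains, so $(X-\frac32S)/\sqrt n\to0$ in probability. By Lemma 1 and the central limit theorem, majority has limiting gain $\sqrt{3/2}>\sqrt{4/3}$.

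## 4 Directed networks

Example 3 uses voters whose delegation probability tends to $1$. We now allow every digraph, but require $p_i\le p$ for a fixed $p\in(0,1)$. For $\ell\ge2$, put
$$r=\frac{2p}{1+p},\qquad h_\ell=\frac{\ell}{1+r+\dots+r^{\ell-1}},\qquad\kappa_\ell^2=\frac{1+p^\ell(2h_\ell-1)}{1-p^2}.$$
The first of these constants and their limit are
$$\kappa_2=\frac{1+p}{\sqrt{(1-p)(1+3p)}},\qquad\kappa_\infty=\frac1{\sqrt{1-p^2}}.$$
Two voters form a *mutual pair* if each is the only out-neighbour of the other.

**Theorem 2.** *Fix $p\in(0,1)$ and $g\in\{2,3,\dots,\infty\}$. Let $G$ have no directed cycle shorter than $g$, and let $p_i\le p$ for all $i$. Then $\Sigma(W,G)\le\kappa_g\sqrt n$ for every voting rule $W$. Moreover:*

1. *For all voting rules, $\Sigma(W,G)\le\kappa_g\sqrt{2n/\pi}+3n^{1/3}/(1-p)$.*
2. *When all voters with an out-neighbour delegate with probability $p$, the gain $\kappa_g+o(1)$ is attained by disjoint directed $g$-cycles if $g$ is finite, and by a directed path if $g=\infty$. Majority attains it for $g=2$ with $n$ even, and for $g=\infty$.*
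3. *If the gain is $\kappa_2+o(1)$, then all but $o(n)$ voters belong to mutual pairs.*

For $g=2$ there is no restriction on $G$, and $g=\infty$ means that $G$ is acyclic. We start with a single cycle. The calculation is in the appendix.

**Lemma 6.** *On a directed $\ell$-cycle with all $p_i=p$, the score is $S/(1+p)$ if $T$ is not constant, and $S/((1+p)(1-r^\ell))$ if it is. It satisfies $\mathbb EY^2=\ell\kappa_\ell^2$. Moreover, $\kappa_2>\kappa_3>\dots>\kappa_\infty$.*

We also use the mean central limit theorem [Goldstein, 2010]. If $Z_1,\dots,Z_k$ are independent and centred, with total variance $s^2>0$, then the Wasserstein-1 distance from their sum to $\mathcal N(0,s^2)$ is at most $s^{-2}\sum_j\mathbb E|Z_j|^3$. So if $|Z_j|\le\beta$ for all $j$,
$$\Big|\,\mathbb E\big|\textstyle\sum_jZ_j\big|-s\sqrt{2/\pi}\,\Big|\le\beta.\tag{7}$$

The next lemma treats out-degree at most one. A voter with many followers can make the score far from Gaussian. We deal with this by revealing a few delegation chains first.

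**Lemma 7.** *Let $F$ have out-degrees at most $1$ and no cycle shorter than $g$, and let $p_i=p$ whenever $d_i=1$. Let $u$ be the number of voters not on a cycle of length $g$, and put $v=(n-u)\kappa_g^2+u\kappa_{g+1}^2$, with $\infty+1=\infty$. Then every voting rule satisfies*
$$\Sigma(W,F)\le\sqrt v\qquad\text{and}\qquad\Sigma(W,F)\le\sqrt{2v/\pi}+\frac{3n^{1/3}}{1-p}.$$

*Proof.* **Revealing chains.** Fix $U\subseteq V$. Follow the delegation chain of each voter in $U$, revealing the choices along it. Let $\bar U$ be the set of voters visited and $\mathcal F$ the information revealed. Given $\mathcal F$, the final votes on $\bar U$ are known, and the other choices are independent with their original laws.

Put $X'=\sum_{i\notin\bar U}\xi_i$ and $Y'=\mathbb E[X'\mid\mathcal F,T]$. The set $\bar U$ contains at most $|U|$ direct voters. Their votes are independent and uniform, given who delegates to whom. So $\mathbb E(X-X')^2\le|U|/(1-p)^2$, and Lemma 1 gives
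$$\Sigma(W,F)\le\mathbb E|Y'|+\frac{\sqrt{|U|}}{1-p}.\tag{8}$$

**The second moment.** Divide $V\setminus\bar U$ into *blocks*: the cycles of $F$ that avoid $\bar U$, and singletons. List the cycles first. Then list the singletons so that each comes after its out-neighbour, if it has one outside $\bar U$.

Given $\mathcal F$, the final votes of a block depend only on its own choices and on earlier final votes. An event $T=t$ therefore constrains the choices of each block separately. It follows that $Y'=\sum_BY_B$, where $Y_B$ is the expectation of $\sum_{i\in B}\xi_i$ given $\mathcal F$ and the final votes up to and including $B$. Given $\mathcal F$, the $Y_B$ are martingale differences. Their conditional second moments are as follows.

- A cycle of length $\ell$ gives $\ell\kappa_\ell^2$, by Lemma 6.
- A voter with no out-neighbour gives $1$.
- A singleton $i$ whose out-neighbour $j$ has $T_j=0$ satisfies $Y_B=T_i/(1-p)$, and gives $1/(1-p)$.
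- If instead $T_j\ne0$, then $Y_B$ equals $T_j/(1+p)$ with probability $(1+p)/2$, and $-T_j/(1-p)$ otherwise. That is, $Y_B=(T_i-pT_j)/(1-p^2)$, which gives $1/(1-p^2)$.

Charge each block's second moment equally to its members, and charge nothing to $\bar U$. A cycle that meets $\bar U$ without being contained in it has a direct voter, so none of its members abstains. Hence a voter on a cycle of length $\ell$ is always charged at most $\kappa_\ell^2$.

For a voter on no cycle, $T_j=0$ requires all members of the unique cycle reachable from her to delegate. This has probability at most $p^g$, read as $0$ if $g=\infty$. Her expected charge is therefore at most $(1+p^{g+1})/(1-p^2)\le\kappa_{g+1}^2$. Altogether $\mathbb EY'^2\le v$. Taking $U=\emptyset$ in (8) proves the first bound.

**Choosing $U$.** Let $m=n^{1/3}$. From each weak component with more than $m$ vertices, delete one vertex of its cycle, if it has one. All components larger than $m$ are now in-trees. While one remains, take a minimal subtree with more than $m$ vertices, delete its root and set the subtree aside. Each of the two phases deletes at most $n/m$ vertices. So the deleted set $U$ has $|U|\le2n^{2/3}$, and every component of $F-U$ has at most $m$ vertices.

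Given $\mathcal F$, the sums of the $Y_B$ over the components of $F-\bar U$ are independent, centred and bounded by $m/(1-p)$. Applying (7) conditionally, and then Jensen's inequality, gives $\mathbb E|Y'|\le\sqrt{2v/\pi}+m/(1-p)$. Now (8) proves the second bound. ∎

*Proof of Theorem 2.* Let each voter $i$ independently keep at most one outgoing arc, keeping $(i,j)\in E$ with probability $q_{ij}=p_i/(pd_i)$. Call the resulting digraph $F$, and let each kept arc be used with probability $p$. The delegation partition so obtained has its original law. Hence $\Sigma(W,G)=\mathbb E\,\Sigma(W,F)$. Lemma 7 and $v\le n\kappa_g^2$ give the first assertion and part 1.

For part 2 with $g$ finite, take $\lfloor n/g\rfloor$ disjoint $g$-cycles and leave the other voters isolated. Use the following rule. Add up the margins of the cycles, multiplying that of each unanimous cycle by $1/(1-r^g)$. Add the isolated votes with weight $1+p$, and accept if the total is positive. This rule is monotone, and by Lemma 6 the total is $(1+p)Y$. Lemma 1 and (7) give
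$$\Sigma(W,G)=\mathbb E|Y|=\kappa_g\sqrt{2n/\pi}+O(1).$$
For $g=2$, each pair is either unanimous or has margin $0$. So for even $n$ the rule agrees with majority on all final votes that can occur.

For $g=\infty$, give each voter $i\ge2$ an arc to $i-1$. The computation in Lemma 7 shows that
$$Y=T_1+\sum_{i\ge2}\frac{T_i-pT_{i-1}}{1-p^2}=\frac S{1+p}+O(1).$$
The votes form a stationary two-state Markov chain with $\mathbb E[T_iT_j]=p^{|i-j|}$. So $S$ is asymptotically normal, with $\mathbb ES^2\sim n(1+p)/(1-p)$. Majority therefore has sensitivity $\mathbb E|S|/(1+p)+O(1)\sim\kappa_\infty\sqrt{2n/\pi}$.

For part 3, Lemma 7 with $g=2$ and Jensen's inequality give
$$\Sigma(W,G)\le\sqrt{\tfrac2\pi\big(n\kappa_2^2-(\kappa_2^2-\kappa_3^2)\,\mathbb Eu\big)}+O(n^{1/3}).$$
A gain of $\kappa_2+o(1)$ thus forces $\mathbb Eu=o(n)$.

Let $V_0$ be the set of voters not in mutual pairs of $G$. A 2-cycle $\{i,j\}$ of $G$ that meets $V_0$ lies inside $V_0$, and one of its members has out-degree at least $2$. Hence $1/q_{ij}+1/q_{ji}\ge3$, that is, $q_{ij}q_{ji}\le(q_{ij}+q_{ji})/3$. Summing over ordered pairs shows that, in expectation, at most $2|V_0|/3$ members of $V_0$ lie on 2-cycles of $F$. So $|V_0|\le3\,\mathbb Eu=o(n)$. ∎

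**Example 4.** Theorem 2 and Corollary 1 give the following optimal limiting gains.

| Class of networks | An optimal network | $p=0.5$ | $p=0.9$ |
|---|---|---|---|
| All digraphs | mutual pairs | 1.342 | 3.124 |
| No 2-cycles | directed triangles | 1.281 | 3.085 |
| Acyclic | directed path | 1.155 | 2.294 |
| Undirected, 10-regular | cliques of size 11 | 1.134 | 2.836 |
| Complete | complete graph | 1 | 1 |

The acyclic row is also an upper bound for the proxy voting model of Colley et al. [2023].

## 5 Conclusion

We determined the asymptotically largest total voting power in two settings: undirected networks without very large degrees, and digraphs with a fixed cap on the delegation probabilities. In both, the optimum splits the electorate into closed groups. For a fixed delegation probability, allowing everyone to delegate to everyone adds no power to first order. Sensitivity is only one design goal, however, and small closed groups also lose votes to cycles.

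Several questions remain. We do not know whether Corollary 1 extends to digraphs of constant out-degree $d\ge2$. Theorem 2 shows that it does for $d=1$. Since the clique rule is not a weighted count, one may also ask for the best gain of a weighted voting game on undirected networks. Finally, the sharp constant for proxy voting is open.

## Appendix: Omitted Proofs

**Proof of Lemma 4.** Put $\zeta_i=|\xi_i|-1$, which is centred with variance at most $c_i$. Since $2(\xi_i\xi_j)_+=\xi_i\xi_j+(1+\zeta_i)(1+\zeta_j)$,
$$Q-\sigma^2=\sum_i(\xi_i^2-c_i)-\frac1{x+2}\Big(\sum_id_i\zeta_i+\sum_{\{i,j\}\in G}\xi_i\xi_j+\sum_{\{i,j\}\in G}\zeta_i\zeta_j\Big).$$
Within each of the four sums the terms are orthogonal. The first sum has variance at most $\sum_ic_i^3$, the second at most $\sum_id_i^2c_i$, and each of the others at most $c_{\max}\sum_id_ic_i$. Using $d_i/(x+2)\le2c_{\max}$, we obtain
$$\operatorname{Var}\mathbb E[Q\mid T]\le\operatorname{Var}Q=O\Big(c_{\max}^2\sum_ic_i\Big)=o(\sigma^4).$$
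Chebyshev's inequality finishes the proof. ∎

**Proof of Lemma 5.** Fix a real $t$, write $\mathrm i=\sqrt{-1}$, and put $\Lambda=\prod_k(1+\mathrm it\mu_k/\sigma)$. By (2) and Jensen's inequality,
$$\mathbb E\Lambda=1,\qquad\mathbb E|\Lambda|^2\le\prod_j(1+t^2c_j/\sigma^2)=O(1).$$
Choose $\delta\to0$ so slowly that the event $\mathcal E=\{J/\sigma^2\le\gamma+\delta\}$ has probability tending to $1$. By Cauchy–Schwarz, $\mathbb E[\Lambda\mathbf 1_{\mathcal E}]\to1$.

We have $\max_k|\mu_k|=o(\sigma)$, and on $\mathcal E$ also $\sum_k|\mu_k|^3\le c_{\max}J=o(\sigma^3)$. Expanding the logarithm gives, uniformly on $\mathcal E$,
$$\Lambda=\exp\Big(\frac{\mathrm itY}\sigma+\frac{t^2J}{2\sigma^2}\Big)+o(1).$$

Let $Z_0$ be an independent standard normal variable, and put $Z=Y/\sigma+\sqrt{(\gamma-J/\sigma^2)_+}\,Z_0$. Then
$$\mathbb Ee^{\mathrm itZ}=\mathbb E\exp\Big(\frac{\mathrm itY}\sigma-\frac{t^2}2\Big(\gamma-\frac J{\sigma^2}\Big)_+\Big)=e^{-\gamma t^2/2}\,\mathbb E[\Lambda\mathbf 1_{\mathcal E}]+o(1)\to e^{-\gamma t^2/2}.$$
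So $Z$ converges in law to $\mathcal N(0,\gamma)$. By (6), which uses only Lemmas 1–3, $\mathbb EZ^2\le1+\gamma$. Hence $\mathbb E|Z|\to\sqrt{2\gamma/\pi}$.

Since $\mathbb E[Z\mid T]=Y/\sigma$, Jensen's inequality gives $\mathbb E|Y|/\sigma\le\mathbb E|Z|$, which proves the first claim. If $J/\sigma^2\to\gamma$ in probability, then $\mathbb E|Z-Y/\sigma|\to0$ by bounded convergence, which proves the second. ∎

**Proof of Lemma 6.** Let $\alpha=(1+p)/2$, so that $r=p/\alpha$ and $1-r=(1-p)/(1+p)$. If everyone delegates, then $T=0$ and $Y=0$. Otherwise $T\in\{-1,1\}^\ell$.

To produce a given $t\in\{-1,1\}^\ell$, a voter who disagrees with her out-neighbour must vote directly. A voter who agrees may either cast that vote, with probability $(1-p)/2$, or delegate, with probability $p$. The only further constraint is that not everyone delegates. So, given $T=t$, an agreeing voter votes directly with probability $1-r$ if $t$ is not constant, and $(1-r)/(1-r^\ell)$ if it is.

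For constant $t$ this is the stated formula for $Y$. For other $t$, with indices modulo $\ell$, it gives $Y=\sum_i(T_i-pT_{i+1})/(1-p^2)=S/(1+p)$.

The same description shows that
$$\mathbb P(T=t)=w(t)-p^\ell\,\mathbf 1[t\text{ is constant}],\qquad w(t)=\prod_i\frac{1+pt_it_{i+1}}2.$$
Expanding the product gives $\sum_tw(t)\,t_it_{i+k}=p^k+p^{\ell-k}$ for $0\le k<\ell$. Each of the two constant vectors has $w(t)=\alpha^\ell$ and probability $\alpha^\ell(1-r^\ell)$. Therefore
$$(1+p)^2\,\mathbb EY^2=\ell\,\frac{(1+p)(1-p^\ell)}{1-p}+2\ell^2\alpha^\ell\Big(\frac1{1-r^\ell}-1\Big)=\ell\,\frac{1+p}{1-p}\big(1-p^\ell+2h_\ell p^\ell\big),$$
that is, $\mathbb EY^2=\ell\kappa_\ell^2$.

Finally, the average of $1,r,\dots,r^\ell$ exceeds the average of $r,\dots,r^\ell$. So $rh_{\ell+1}<h_\ell$, or equivalently $2ph_{\ell+1}<(1+p)h_\ell$. Since $h_\ell\ge1$,
$$0<p(2h_{\ell+1}-1)<(1+p)h_\ell-p\le2h_\ell-1.$$
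Thus $p^\ell(2h_\ell-1)$ is positive and strictly decreasing, which proves the last claim. ∎
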